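\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\KL}{\mathrm{KL}}

\title{Regret Analysis for A/B Tests of Bandit Algorithms with Shared Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study A/B tests that compare bandit algorithms while all of them learn from one pool of data. Such a test is known to favor the greedy algorithm, which has linear regret when deployed alone. It has remained open how reliable the test is when both candidates have logarithmic regret. We settle this question for a class containing UCB1, KL-UCB, Thompson Sampling and Bernoulli UCB-V: the worst-case price of sharing data is exactly a factor of two in regret. We first show that no decision rule and no ramp-up schedule can guarantee a smaller factor, and that no finite factor is possible with three candidates. We then attain the factor two by showing that, up to a bounded term, the whole cost of exploring an arm falls on the algorithms that demand the most samples of it. Finally, we analyze the tie between Thompson Sampling and KL-UCB. Each is asymptotically optimal alone, yet together KL-UCB pays the full logarithmic regret and Thompson Sampling pays $\Theta(\sqrt{\ln T})$.
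\end{abstract}

\section{Introduction}

In the stochastic multi-armed bandit problem, an algorithm repeatedly plays one of $K$ arms whose reward distributions are unknown. It is judged by its \emph{regret}, the expected reward lost by not always playing the best arm. The standard algorithms all have regret $(r+o(1))\ln T$ after $T$ rounds, and they differ in the constant $r$.

Online platforms use these algorithms to select advertisements and recommendations. To decide between two of them, a platform runs an A/B test: each algorithm serves a group of users, and the one with the higher average reward is launched. Often both groups write to the same log, and both algorithms learn from all of it. During the test, one algorithm can then profit from exploration that the other pays for. After the launch it has to explore by itself.

Li, Wang and Wang \cite{lww} asked when such a test selects the better algorithm. They showed that it fails for the greedy algorithm, and that it works within certain families ordered by their level of exploration. The usual comparison is between two well-designed algorithms of different kinds, both with logarithmic regret. To our knowledge, three questions have been open in this case. Can the test be wrong? How much can a wrong decision cost? Can a better analysis of the log, or a better split of the traffic, avoid that cost?

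We answer all three for \emph{score algorithms}, a class covering the standard optimistic and posterior sampling rules. Run alone, such an algorithm pulls a suboptimal arm $a$ about $c_a\ln T$ times. We call $c_a$ its \emph{demand} for the arm. Our results are as follows.
\begin{itemize}
\item With shared data, the number of samples of an arm is set by the largest demand. Every algorithm with a smaller demand pulls that arm $O(1)$ times in expectation. So the test can be wrong even between textbook algorithms, and we give a three-armed example with UCB1 and UCB-V.
\item The winner of an evenly split test has, when deployed alone, at most twice the regret constant of the loser. An algorithm that wins with traffic share $p$ is worse by a factor of at most $1/(1-p)$.
\item No decision rule based on the log guarantees a factor below two, even with adaptive traffic splits. With three algorithms, no rule guarantees any finite factor.
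\item When demands tie, terms of order $\ln\ln T$ can decide who pays almost all of the regret. We locate this transition for Thompson Sampling against KL-UCB.
\end{itemize}

Section \ref{sc:rel} compares these results with earlier work. Section \ref{sc:pre} sets up the model and the class of algorithms. Section \ref{sc:lb} states the lower bound. Section \ref{sc:ub} gives the regret of each participant and the matching upper bound. Section \ref{sc:ex} works out examples, and Section \ref{sc:con} concludes. The longer proofs are in Appendix \ref{app}.

\section{Related Work}\label{sc:rel}

Lai and Robbins \cite{lr} determined the best possible regret constant of a single algorithm. UCB1 \cite{acf} and UCB-V \cite{ams} have logarithmic regret. KL-UCB \cite{gc} and Thompson Sampling \cite{th,kkm,ag} attain the optimal constant for Bernoulli rewards. Like Kaufmann, Korda and Munos \cite{kkm}, we start by showing that the best arm is pulled often, outside events of summable probability. That step uses a ratio of divergences which also governs the regret tails studied by Fan and Glynn \cite{fg}.

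The bias that shared training data causes in A/B tests is called symbiosis bias by Brennan et al.\ \cite{br}, who compare experimental designs for reducing it. Si \cite{si} proposes reweighting the training data. The closest work is \cite{lww}, which introduced the bandit formulation and the focus on the sign of the expected difference in means. It proves that greedy beats $\varepsilon$-greedy and UCB under sharing, although it is worse alone. It also shows that the sign is preserved within one-parameter families of $\varepsilon$-greedy and UCB algorithms. We obtain exact leading constants for algorithms that need not be ordered by their exploration, for any number of participants and for adaptive traffic splits. The tight bound on the cost of a wrong decision appears to be the first of its kind.

Bounded regret from outside observations is known in other models. Jung, Kannan and Lutz \cite{jkl} show that a free rider who observes a UCB player can have constant regret. Degenne, Garcelon and Perchet \cite{dgp} study when free observations make the regret bounded. In our model the influence runs in both directions, and the problem is to find out which algorithm becomes the free rider on each arm.

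Guo, Wang and Zhu \cite[Theorem 3]{gwz} bound the total regret of UCB experts with common statistics in terms of the largest exploration parameter. We use their counting step for the upper half of Theorem \ref{thm:split}(a). They also find that experts stop pulling certain arms when the parameters are very far apart. Theorem \ref{thm:split}(c) holds for any strict difference in demand.

\section{Preliminaries}\label{sc:pre}

\subsection{Model Setting}

There are $K\ge2$ arms. Arm $a$ yields i.i.d.\ rewards $X_{a,1},X_{a,2},\ldots\in[0,1]$ with mean $\mu_a$, independently across arms. We assume $1>\mu_1>\mu_2\ge\cdots\ge\mu_K>0$ and write $\Delta_a=\mu_1-\mu_a$. Let $\hat\mu_{a,n}$ be the average of the first $n$ rewards of arm $a$.

There are $m\ge1$ algorithms and one pool of data, which starts with one sample of each arm. In round $t$, algorithm $j$ serves $w_{j,t}\ge1$ users, where $\sum_jw_{j,t}\le W$ for a constant $W$. It plays one arm for each user, based on the pool at the start of the round. All rewards then join the pool. The \emph{log} records the algorithm, arm and reward of every user. A \emph{schedule} is a possibly randomized rule that chooses the $w_{j,t}$ from the log so far. The evenly split test of \cite{lww} corresponds to $m=2$ and $w_{j,t}=1$. Deployment alone corresponds to $m=1$.

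Let $N_a(t)$ be the number of samples of arm $a$ in the pool at the start of round $t$, and let $x_a(t)=\hat\mu_{a,N_a(t)}$. Let $N^j_a(T)$ count the pulls of arm $a$ by algorithm $j$ in rounds $1,\ldots,T$. The regret of algorithm $j$ is
\[
R_j(T)=\sum_{a\ge2}\Delta_a\,\E N^j_a(T).
\]
For $m=2$ and fixed group sizes $w_1,w_2$, the mean reward of group 1 minus that of group 2 has expectation
\[
\mathrm{DM}(T)=\frac1T\left(\frac{R_2(T)}{w_2}-\frac{R_1(T)}{w_1}\right).
\]

We write $\kl(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$ and $\kl_+(x,y)=\kl(x,y)\I_{x<y}$. The symbol $\P_t$ denotes probability conditional on everything that precedes the algorithms' choices in round $t$.

\begin{definition}\label{def:score}
A \textbf{rate function} is a continuous $D:[0,1]\times(0,1)\to[0,\infty)$ that vanishes exactly when $y\le x$. A \textbf{score algorithm} with rate $D$ draws scores $\theta_1,\ldots,\theta_K$ for each user and plays an arm with the largest score. The scores must satisfy the following conditions, in which $n=N_a(t)$ and $x=x_a(t)$. For all $y\in(0,1)$ and $\varepsilon,\lambda>0$ there is $t_0$ such that, for all $t\ge t_0$, all histories and all arms $a$:
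\begin{itemize}
\item[(S1)] if $\lambda>1$, $x\le y-\varepsilon$ and $nD(x,y)\ge\lambda\ln t$, then $\P_t(\theta_a\ge y)\le t^{-\lambda+\varepsilon}$;
\item[(S2)] if $\lambda<1$, $n\le\ln^3t$ and $nD(x,y)\le\lambda\ln t$, then $\P_t(\theta_a\ge y)\ge t^{-\lambda-\varepsilon}$;
\item[(S3)] if $n\ge\ln^2t$, then $\P_t(\theta_a\le x-\varepsilon)\le t^{-4}$.
\end{itemize}
The algorithm is \textbf{safe} if $D\le\kl_+$.
\end{definition}

Informally, the algorithm keeps open the possibility that an arm is as good as $y$ until $nD(x,y)$ reaches $\ln t$. It is safe if it is no more confident than the Chernoff bound allows.

\begin{definition}
If algorithm $j$ has rate $D_j$, its \textbf{demand} for arm $a\ge2$ is $c_{j,a}=1/D_j(\mu_a,\mu_1)$, and its \textbf{regret constant} is $r_j=\sum_{a\ge2}\Delta_ac_{j,a}$. We put $c_a^*=\max_jc_{j,a}$.
\end{definition}

Theorem \ref{thm:split} with $m=1$ shows that a safe algorithm deployed alone has regret $(r_j+o(1))\ln T$. The purpose of the test is therefore to find the smallest $r_j$.

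\subsection{Basic Facts}

The standard algorithms fit Definition \ref{def:score}. The verification is in Appendix \ref{app:prop}.

\begin{proposition}\label{prop}
The following are score algorithms. Here $g=(y-x)_+$, $v=x(1-x)$, $h$ is any positive continuous function on $[0,1]$, and $f\ge0$ satisfies $f(t)/\ln t\to1$.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\small
\begin{tabular}{|l|l|l|l|}
\hline
Algorithm & Score & Rate $D(x,y)$ & Safe if\\
\hline
UCB$(h)$ & $x+\sqrt{h(x)\ln t/n}$ & $g^2/h(x)$ & $h\ge1/2$\\
UCB-V & $x+\sqrt{2\zeta v\ln t/n}+3\zeta\ln t/n$ & $(\sqrt{v+6g}-\sqrt v)^2/(18\zeta)$ & $\zeta\ge1$\\
KL-UCB & $\max\{u\in[x,1]:n\,\kl(x,u)\le f(t)\}$ & $\kl_+(x,y)$ & always\\
Gaussian sampling & drawn from $\mathcal N(x,\sigma^2/n)$ & $g^2/(2\sigma^2)$ & $\sigma^2\ge1/4$\\
Thompson Sampling & drawn from $\mathrm{Beta}(1+nx,1+n-nx)$ & $\kl_+(x,y)$ & always\\
\hline
\end{tabular}
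\end{center}
\end{proposition}

UCB1 is UCB$(h)$ with $h\equiv2$. The second row is UCB-V for Bernoulli rewards, whose empirical variance is $v$. In the last two rows, the scores are drawn independently. The deterministic rules break ties by a fixed order of the arms.

\begin{fact}[Hoeffding \cite{ho}]\label{f:ho}
For $x\le\mu_a$ we have $\P(\hat\mu_{a,n}\le x)\le e^{-n\kl(x,\mu_a)}$, and likewise for the upper tail. Moreover, $\kl(x,y)\ge2(x-y)^2$.
\end{fact}

Let $L_a(\varepsilon)$ be the last $n$ with $|\hat\mu_{a,n}-\mu_a|>\varepsilon$, or $0$ if there is none. By a union bound, $\P(L_a(\varepsilon)\ge l)=O(e^{-2\varepsilon^2l})$.

\begin{fact}\label{f:ch}
Let $B_s$ be finitely many events adapted to a filtration, and let $p_s$ be the conditional probability of $B_s$ given the preceding $\sigma$-field. For $u>0$,
\[
\P\Big(\sum_sp_s\ge u\ \text{ and }\ \sum_s\I_{B_s}\le u/2\Big)\le e^{-u/8}.
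\]
\end{fact}

This is Markov's inequality for the supermartingale $\exp\big((1-e^{-1})\sum_sp_s-\sum_s\I_{B_s}\big)$.

\section{Regret Lower Bound}\label{sc:lb}

We begin with what no test can do. A \emph{decision rule} reads the log of the first $T$ rounds and names an algorithm. It may be randomized and may know the means of the arms. As in any A/B test, it does not inspect the code of the algorithms.

\begin{theorem}\label{thm:lb}
Fix $\delta\in(0,1)$ and any schedule.
\begin{itemize}
\item[(a)] Let $m=2$, and take three Bernoulli arms with $\mu_2\ne\mu_3$ both irrational. There are two pairs of safe UCB$(h)$ algorithms whose infinite logs have laws within total variation distance $\delta$, such that $r_2\ge(2-\delta)r_1$ in the first pair and $r_1\ge(2-\delta)r_2$ in the second.
\item[(b)] Let $m=3$ and $H>1$, and take two Bernoulli arms with $\mu_2$ irrational. There are two triples of safe UCB$(h)$ algorithms whose infinite logs have laws within total variation distance $\delta$, such that $\min(r_2,r_3)\ge Hr_1$ in the first triple and $\min(r_1,r_3)\ge Hr_2$ in the second.
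\end{itemize}
Hence, at every horizon, every decision rule errs with probability at least $(1-\delta)/2$ in one of the two cases. The error costs a factor of at least $2-\delta$ in (a) and at least $H$ in (b).
\end{theorem}

The proof is in Appendix \ref{app:lb}. It rests on the fact that an algorithm eventually stops pulling any arm for which a competitor has a larger demand. From then on, the log cannot reveal how much it would have explored that arm alone.

\section{Regret Upper Bound}\label{sc:ub}

The next theorem describes how the participants divide the cost of exploration. Only one of them has to be safe.

\begin{theorem}\label{thm:split}
Let $m\ge1$ score algorithms share data under any schedule, and suppose that at least one is safe. For every arm $a\ge2$ and every algorithm $j$:
\begin{itemize}
\item[(a)] $N_a(T)/\ln T\to c_a^*$ almost surely, and $\E N_a(T)/\ln T\to c_a^*$;
\item[(b)] $\limsup_TN_a^j(T)/\ln T\le c_{j,a}$ almost surely, and $\limsup_T\E N_a^j(T)/\ln T\le c_{j,a}$;
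\item[(c)] if $c_{j,a}<c_a^*$, then $\sup_T\E N_a^j(T)<\infty$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:split}. The limits do not depend on the schedule. An algorithm with one percent of the traffic pays for an arm in full if its demand for that arm is strictly the largest.

Parts (a) and (b) hold even when demands tie, and they are enough to match Theorem \ref{thm:lb}(a). Define the \emph{plug-in rule}, which after round $T$ names an algorithm minimizing
\[
\hat R_j(T)=\sum_a\Big(\max_bx_b(T+1)-x_a(T+1)\Big)N_a^j(T).
\]

\begin{theorem}\label{thm:two}
Let two safe score algorithms share data.
\begin{itemize}
\item[(a)] Under any schedule, almost surely for all large $T$, the plug-in rule names an algorithm $j$ with $r_j\le2\min(r_1,r_2)$.
\item[(b)] Let the group sizes be fixed and put $p=w_1/(w_1+w_2)$. If $\mathrm{DM}(T)\ge0$ for infinitely many $T$, then $r_1\le r_2/(1-p)$.
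\item[(c)] Let the group sizes be fixed, and suppose that $c_{1,a}\ne c_{2,a}$ for all $a\ge2$. Then
\[
\lim_{T\to\infty}\frac{T\,\mathrm{DM}(T)}{\ln T}
=\frac1{w_2}\sum_{a:\,c_{2,a}>c_{1,a}}\Delta_ac_{2,a}
-\frac1{w_1}\sum_{a:\,c_{1,a}>c_{2,a}}\Delta_ac_{1,a}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $\bar r=\sum_{a\ge2}\Delta_ac_a^*$, so that $\bar r\ge\max(r_1,r_2)$.

(a) By Theorem \ref{thm:split}(a), almost surely every arm is sampled infinitely often, and each suboptimal arm is sampled $O(\ln T)$ times. So arm 1 eventually has the largest empirical mean, and
\[
\hat R_j(T)=\sum_{a\ge2}\Delta_aN_a^j(T)+o(\ln T).
\]
Thus $(\hat R_1+\hat R_2)/\ln T\to\bar r$. By Theorem \ref{thm:split}(b), $\limsup\hat R_2/\ln T\le r_2$. If $r_1>2r_2$, then $\liminf\hat R_1/\ln T\ge\bar r-r_2>r_2$, so the rule eventually names algorithm 2. The case $r_2>2r_1$ is symmetric, and otherwise there is nothing to prove.

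(b) If $\mathrm{DM}(T)\ge0$, then $R_1(T)+R_2(T)\le R_2(T)/(1-p)$. Divide by $\ln T$ and let $T\to\infty$ along these horizons. Theorem \ref{thm:split}(a) and (b) give $r_1\le\bar r\le r_2/(1-p)$.

(c) By Theorem \ref{thm:split}(a) and (c), $\E N_a^j(T)/\ln T$ tends to $c_{j,a}$ for the algorithm with the larger demand, and to $0$ for the other.
\end{proof}

By part (c), the sign of the test is eventually right whenever one algorithm has the smaller demand on every suboptimal arm. With two arms this covers every pair with $r_1\ne r_2$, so the three arms of Theorem \ref{thm:lb}(a) are needed. Part (b) gives a reason to test a new algorithm on a small group. If it wins with one percent of the traffic, launching it raises the regret constant by a factor of at most $100/99$.

Theorem \ref{thm:split} does not say who pays when demands are equal. The main example is Thompson Sampling against KL-UCB. Both have the regret constant $r^*=\sum_{a\ge2}\Delta_a/\kl(\mu_a,\mu_1)$, which is optimal for Bernoulli arms \cite{lr}. Nevertheless, one of them pays almost everything.

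\begin{theorem}\label{thm:tie}
Let Thompson Sampling and KL-UCB share data under any schedule, where $f(t)=\ln t+\gamma\ln\ln t$ for large $t$. Put $\beta=\gamma+\frac12$.
\begin{itemize}
\item[(a)] If $\beta>0$, then $R_{\KL}(T)=(r^*+o(1))\ln T$ and
\[
R_{\TS}(T)=\begin{cases}
\Theta\big((\ln T)^{1-\beta}\big)&\text{if }\beta<1,\\
O(\ln\ln T)&\text{if }\beta=1,\\
O(1)&\text{if }\beta>1.
\end{cases}
\]
\item[(b)] If $\beta<0$, then $R_{\TS}(T)=(r^*+o(1))\ln T$, and $R_{\KL}(T)=O\big(1+(\ln T)^{1-\beta'}\big)$ for every $\beta'\in(0,|\beta|)$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:tie}.

\section{Examples}\label{sc:ex}

The numbers in this section are limits computed from the theorems.

\subsection{A wrong verdict between UCB1 and UCB-V}

Take Bernoulli arms with means $(0.74,0.5,0.2)$, and use UCB-V with its customary parameter $\zeta=1.2$. Proposition \ref{prop} and Theorem \ref{thm:split} give the following coefficients of $\ln T$.
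\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
&$\Delta_2c_{j,2}$&$\Delta_3c_{j,3}$&Regret alone&Regret in the test\\
\hline
UCB1&8.333&3.704&\textbf{12.037}&8.333\\
UCB-V&8.100&5.595&13.695&\textbf{5.595}\\
\hline
\end{tabular}
\end{center}
In an evenly split test, UCB-V has about one third less regret, and the plug-in rule almost surely selects it for all large $T$. Deployed alone, it has about $14\%$ more regret.

\subsection{Thompson Sampling against UCB algorithms}

Thompson Sampling has a smaller demand than UCB1 on every suboptimal arm, because $\kl(\mu_a,\mu_1)>\Delta_a^2/2$. So it has bounded regret next to UCB1 on every instance. Next to KL-UCB, its regret is $\Theta(\sqrt{\ln T})$ if $f(t)=\ln t$, and bounded if $f(t)=\ln t+3\ln\ln t$. These are the two tunings considered in \cite{gc}. In both cases the test attributes almost all regret to KL-UCB, although the regrets of the two algorithms alone differ by $o(\ln T)$.

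\section{Conclusion}\label{sc:con}

For two safe score algorithms, sharing data can reverse the verdict of an A/B test, and the optimal worst-case loss is a factor of two. With three algorithms the loss is unbounded. Both statements follow from the way the cost of each arm falls on the largest demand.

The main difficulty is that every algorithm changes the data of the others. We handled it by showing that one safe participant holds all scores of the best arm near $\mu_1$. After that, each suboptimal arm can be studied against a fixed threshold.

Our results are asymptotic for a fixed instance with a unique best arm, and convergence may be slow when demands are close. They do not cover forced exploration, importance weighting, or designs that separate the data or switch an algorithm off. We also leave open the case $\gamma=-1/2$ of Theorem \ref{thm:tie} and a matching lower bound in its part (b). It would be interesting to find the price of sharing in linear bandits, where samples of one arm can replace samples of another.

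\appendix

\section{Complete Proofs}\label{app}

Throughout, $C$ and $\kappa$ denote positive deterministic constants that may change from line to line. They may depend on the instance, the algorithms, $W$ and other fixed parameters, but not on time. Estimates in $t$ are claimed for all $t$ above a deterministic threshold.

\subsection{Proof for Proposition \ref{prop}}\label{app:prop}

Each of the first three rules has $\theta_a\ge x$. For $y\in(0,1)$, it has $\theta_a\ge y$ exactly when $nD(x,y)\le f(t)$, where $f(t)=\ln t$ in the first two rows. So for large $t$, the probabilities in (S1), (S2) and (S3) are $0$, $1$ and $0$. For Gaussian sampling, all three conditions follow from $\P(\mathcal N(0,1)\ge z)=e^{-(1+o(1))z^2/2}$ as $z\to\infty$.

Safety of UCB$(h)$ and of Gaussian sampling follows from $\kl_+(x,y)\ge2g^2$. For UCB-V and $x<y$, put $k=\kl(x,y)$. Then
\[
k=\int_x^y\frac{z-x}{z(1-z)}\,dz\ge\frac{g^2}{2(v+g)},
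\]
so $g\le\sqrt{2vk}+2k$. Since $u=\zeta D(x,y)$ solves $g=\sqrt{2vu}+3u$, we get $\zeta D(x,y)\le k$.

The Thompson score has density $e^{-n\kl(x,u)}/Z$ on $(0,1)$, with normalizer $Z\le1$. If $u=(nz+z')/(n+1)$ with $z\in[0,1]$ and $z'\in(0,1)$, then $u\ge\frac n{n+1}z$ and $1-u\ge\frac n{n+1}(1-z)$. Hence
\[
\kl(x,u)\le\kl(x,z)+1/n.
\]
Taking $z=x$ and integrating over $z'\in(0,1)$ gives $Z\ge1/(e(n+1))$. Taking $z=\max(x,y)$ and integrating over $z'\in(y,1)$ gives
\[
\P_t(\theta_a\ge y)\ge\frac{1-y}{e(n+1)}\,e^{-n\kl_+(x,y)},
\]
which proves (S2). The lower bound on $Z$ gives
\begin{equation}\label{eq:beta}
\P_t(\theta_a\ge y)\le e(n+1)e^{-n\kl_+(x,y)},\qquad
\P_t(|\theta_a-x|\ge\varepsilon)\le e(n+1)e^{-2n\varepsilon^2}.
\end{equation}
The second bound proves (S3). The first proves (S1), because $x\le y-\varepsilon$ implies $n\le n\kl(x,y)/(2\varepsilon^2)$. \qed

\subsection{Proof for Theorem \ref{thm:lb}}\label{app:lb}

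We use Theorem \ref{thm:split}, which is proved independently in the next subsection.

(a) For large $H$, choose continuous $h_1,h_2:[0,1]\to[1,\infty)$ with
\[
h_1(\mu_2)=(H+1)\Delta_2,\quad h_1(\mu_3)=H\Delta_3,\quad
h_2(\mu_2)=H\Delta_2,\quad h_2(\mu_3)=(H+1)\Delta_3.
\]
Call the pair UCB$(h_1)$, UCB$(h_2)$ the reference pair. Arm $a$ contributes $h(\mu_a)/\Delta_a$ to the regret constant of UCB$(h)$, so both constants equal $2H+1$. Algorithm 1 has the larger demand for arm 2, and algorithm 2 has the larger demand for arm 3.

Let $d$ be one third of the smallest distance between two means. By Theorem \ref{thm:split} and the strong law of large numbers, there is $t_0$ for which the following event $\mathcal G$ has probability at least $1-\delta$ under the reference pair. In every round $t>t_0$, algorithm 1 does not pull arm 3, algorithm 2 does not pull arm 2, and $|x_a(t)-\mu_a|<d$ for all $a$.

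Up to round $t_0$, every empirical mean is a fraction with denominator at most $1+Wt_0$. For $a=2,3$, choose an open interval $J_a\subset(\mu_a-d,\mu_a+d)$ that contains $\mu_a$ and no such fraction. This is possible because $\mu_a$ is irrational. Choose a continuous $h_1^-$ with
\[
1\le h_1^-\le h_1,\qquad h_1^-=h_1\text{ outside }J_3,\qquad h_1^-(\mu_3)=1.
\]
Define $h_2^-$ from $h_2$ in the same way, using $J_2$ and $\mu_2$. Our two pairs are $(h_1^-,h_2)$ and $(h_1,h_2^-)$. All these algorithms are safe. Their regret constants are
\[
(H+1+1/\Delta_3,\ 2H+1)\qquad\text{and}\qquad(2H+1,\ H+1+1/\Delta_2),
\]
and both ratios exceed $2-\delta$ when $H$ is large.

Run both pairs and the reference pair on the same reward sequences, with the same randomness in the schedule. We claim that on $\mathcal G$, the pair $(h_1^-,h_2)$ produces the reference log. Suppose that the logs agree before round $t$. If $t\le t_0$, no empirical mean lies in $J_3$, so all scores agree. If $t>t_0$, the only score that can differ is the one that algorithm 1 gives to arm 3, and it can only be smaller. The reference algorithm does not choose that arm, so the choice is unchanged. The claim follows by induction.

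The same argument applies to $(h_1,h_2^-)$. The two logs therefore coincide with probability at least $1-\delta$.

(b) Take the reference triple $h_1\equiv h_2\equiv H$ and $h_3\equiv H+1$. By Theorem \ref{thm:split}(c), algorithms 1 and 2 almost surely pull arm 2 finitely often. As above, lower either $h_1$ or $h_2$ on a small interval around $\mu_2$, so that its value at $\mu_2$ is $1$. The same coupling makes the two logs equal with probability at least $1-\delta$. The modified algorithm has constant $1/\Delta_2$, and the other two have constants at least $H/\Delta_2$.

In both parts the two cases have different correct answers. So the two error probabilities of any decision rule sum to at least $1-\delta$. \qed

\subsection{Proof for Theorem \ref{thm:split}}\label{app:split}

Let $I_t$ be the set of rounds $s$ with $t/2\le s\le t$. We say that a statement indexed by $t$ holds \emph{typically} if it fails with probability $O(t^{-1-\kappa})$ for some $\kappa>0$. Such a statement fails for only finitely many $t$ in expectation, and hence almost surely. Both lemmas below assume the hypotheses of the theorem.

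\begin{lemma}\label{lm:best}
For every $\varepsilon>0$, typically:
\begin{itemize}
\item[(i)] every score of arm 1 drawn during $I_t$ lies in $(\mu_1-\varepsilon,\mu_1+\varepsilon)$;
\item[(ii)] suboptimal arms are pulled at most $C\ln t$ times during $I_t$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume that $y:=\mu_1-\varepsilon>\mu_2$ and $\mu_1+\varepsilon<1$.

\emph{Step 1: typically, at most $C\ln t$ pulls during $I_t$ go to a suboptimal arm with score at least $y$.}
Let $\varepsilon'=(y-\mu_2)/2$. By compactness, each $D_j(x,y)$ is bounded away from zero on $x\le y-\varepsilon'$. Choose $C_1$ so large that $C_1D_j(x,y)\ge4$ on this range for all $j$, and that $\P(L_a(\varepsilon')\ge C_1\ln t)=O(t^{-2})$ for all $a$.

At most $KWt$ scores are drawn during $I_t$. By (S1) and a union bound, with probability $1-O(t^{-2})$, none of them is a score of at least $y$ for an arm with $N_a(s)\ge C_1\ln t$ and $x_a(s)\le y-\varepsilon'$. If $a\ge2$ and $L_a(\varepsilon')<C_1\ln t$, the first of these two conditions implies the second. Finally, each arm is pulled at most $C_1\ln t+W$ times in rounds that start with $N_a(s)<C_1\ln t$.

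\emph{Step 2: typically, $N_1(t)>\ln^3(t/2)$.}
For $x\le y$ we have $\kl(x,\mu_1)\ge\kl(x,y)+\kl(y,\mu_1)$ and $\kl(x,y)\le\kl(0,y)$. Therefore
\[
\kl(x,\mu_1)\ge\rho\,\kl(x,y)+\tfrac12\kl(y,\mu_1),\qquad
\rho:=1+\frac{\kl(y,\mu_1)}{2\kl(0,y)}>1.
\]
For $z>0$, Fact \ref{f:ho} gives $\P(n\kl_+(\hat\mu_{1,n},y)\ge z)\le e^{-\rho z-n\kl(y,\mu_1)/2}$. Fix $\lambda\in(1/\rho,1)$ and sum over $n$. It follows that typically
\begin{equation}\label{eq:sup}
\sup_n\,n\kl_+(\hat\mu_{1,n},y)\le\lambda\ln(t/2).
\end{equation}

Fix a safe algorithm. Let $B_s$ be the event that it draws $\theta_1\ge y$ for its first user in round $s$. Suppose that \eqref{eq:sup} holds and $N_1(t)\le\ln^3(t/2)$. By safety, (S2) applies in every round of $I_t$, so
\[
\sum_{s\in I_t}\P_s(B_s)\ge u_t:=t^{(1-\lambda)/2}.
\]
By Fact \ref{f:ch}, outside an event of probability $e^{-u_t/8}$, at least $u_t/2$ of the $B_s$ then occur. Each occurrence leads to a pull of arm 1, or of a suboptimal arm with score at least $y$. On the event of Step 1 this gives $N_1(t)\ge u_t/2-C\ln t-1$, which contradicts $N_1(t)\le\ln^3(t/2)$.

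\emph{Step 3.}
Apply Step 2 at time $\lceil t/2\rceil$. Typically, $N_1(s)\ge\ln^2t>L_1(\varepsilon/2)$ for all $s\in I_t$, and so $|x_1(s)-\mu_1|\le\varepsilon/2$. For such a round, use (S3) with $\varepsilon/2$, and use (S1) at level $\mu_1+\varepsilon$ with $\lambda=4$. A score of arm 1 then leaves $(\mu_1-\varepsilon,\mu_1+\varepsilon)$ with conditional probability $O(t^{-3})$. A union bound proves (i).

When (i) holds, every arm pulled during $I_t$ has score above $y$. So Step 1 proves (ii).
\end{proof}

The second lemma says that the pool rarely falls short of the largest demand.

\begin{lemma}\label{lm:supply}
Let $a\ge2$ and $0<c<c_a^*$. There is a random variable $\Lambda\ge0$ with an exponential tail such that typically
\[
N_a(t)\ge c\ln t\qquad\text{or}\qquad\ln t\le\Lambda.
\]
Moreover, the total number of pulls of arm $a$ in rounds with $N_a(t)<c\ln t$ has finite expectation.
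\end{lemma}

\begin{proof}
Let algorithm $i$ have demand $c_a^*$, so that $cD_i(\mu_a,\mu_1)<1$. By continuity, there are $y\in(\mu_1,1)$, $\varepsilon>0$ and $0<\lambda'<\lambda<1$ such that
\[
cD_i(x,y)\le\lambda'\qquad\text{whenever }|x-\mu_a|\le\varepsilon.
\]
Put $\Lambda=L_a(\varepsilon)\max_xD_i(x,y)/\lambda'$.

Suppose that $N_a(t)<c\ln t$ and $\ln t>\Lambda$. Then every $s\in I_t$ satisfies
\[
N_a(s)D_i(x_a(s),y)\le\lambda'\ln t\le\lambda\ln s.
\]
Indeed, if $N_a(s)>L_a(\varepsilon)$, the first inequality follows from the choice of $\varepsilon$. Otherwise it follows from the definition of $\Lambda$. Also $N_a(s)\le\ln^3s$, so (S2) applies throughout $I_t$.

Let $u_t=t^{(1-\lambda)/2}$. By Fact \ref{f:ch}, outside an event of probability $e^{-u_t/8}$, algorithm $i$ then draws $\theta_a\ge y$ in at least $u_t/2$ rounds of $I_t$. On the event of Lemma \ref{lm:best}, applied with $y-\mu_1$ in place of $\varepsilon$, part (i) shows that each of these rounds contains a suboptimal pull. This contradicts part (ii), and the first claim follows.

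The rounds in which the first claim fails contain finitely many pulls in expectation. Every other round with $N_a(t)<c\ln t$ has $N_a(t)<c\Lambda$. Such rounds contain at most $c\Lambda+W$ pulls of arm $a$ in total.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:split}]
For $c>c_{j,a}$, let $V_j(c)$ be the total number of pulls of arm $a$ by algorithm $j$ in rounds with $N_a(t)\ge c\ln t$. We first show that $\E V_j(c)<\infty$.

By continuity, choose $\lambda>1$ and $\varepsilon\in(0,\Delta_a/3)$ such that $cD_j(x,\mu_1-\varepsilon)\ge\lambda$ whenever $|x-\mu_a|\le\varepsilon$. Each pull counted by $V_j(c)$ falls in one of three cases.
\begin{enumerate}
\item $N_a(t)\le L_a(\varepsilon)$. There are at most $L_a(\varepsilon)+W$ such pulls.
\item $\theta_1\le\mu_1-\varepsilon$. By Lemma \ref{lm:best}(i), the expected number of such pulls is finite.
\item $|x_a(t)-\mu_a|\le\varepsilon$, $N_a(t)\ge c\ln t$ and $\theta_a\ge\mu_1-\varepsilon$. By (S1), this has probability at most $t^{-(1+\lambda)/2}$ for each user in round $t$, which is summable.
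\end{enumerate}
So $\E V_j(c)<\infty$.

Up to round $T$, all algorithms together pull arm $a$ at most $c\ln T+W$ times in rounds with $N_a(t)<c\ln t$. Hence
\[
N_a^j(T)\le c\ln T+W+V_j(c),
\]
and letting $c\downarrow c_{j,a}$ proves (b). For $c>c_a^*$, the same count gives
\[
N_a(T)\le1+c\ln T+W+\sum_jV_j(c).
\]
This proves the upper bounds in (a). Lemma \ref{lm:supply} gives $\liminf N_a(T)/\ln T\ge c_a^*$ almost surely, and Fatou's lemma gives the same bound in expectation.

For (c), choose $c\in(c_{j,a},c_a^*)$. Every pull of arm $a$ by algorithm $j$ is counted either by $V_j(c)$ or by the last statement of Lemma \ref{lm:supply}. Both counts have finite expectation.
\end{proof}

\subsection{Proof for Theorem \ref{thm:tie}}\label{app:tie}

By Theorem \ref{thm:split}(a), $R_{\TS}(T)+R_{\KL}(T)=(r^*+o(1))\ln T$. It therefore suffices to estimate the smaller of the two regrets, one arm at a time.

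\paragraph{Preparation.}
Fix $a\ge2$ and a small $\varepsilon>0$ with $\varepsilon<\mu_K$, $3\varepsilon<\Delta_2$ and $\mu_1+2\varepsilon<1$. Call arm $b$ \emph{accurate} in round $t$ if $|x_b(t)-\mu_b|\le\varepsilon$. Arm $a$ is pulled at most $L_a(\varepsilon)+W$ times while it is not accurate. Put
\[
\delta_t=t^{-1/4},\qquad S_n=n\,\kl(\hat\mu_{a,n},\mu_1),\qquad S(t)=S_{N_a(t)},\qquad Y(t)=S(t)-f(t).
\]

Uniformly over $n\ge1$, $|x-\mu_a|\le\varepsilon$ and $|y-\mu_1|\le\varepsilon$, the Thompson score satisfies
\begin{equation}\label{eq:tail}
\P_t(\theta_a\ge y)=\frac{\int_y^1e^{-n\kl(x,u)}\,du}{\int_0^1e^{-n\kl(x,u)}\,du}=\Theta\big(n^{-1/2}e^{-n\kl(x,y)}\big).
\end{equation}
The denominator is $\Theta(n^{-1/2})$, because $\kl(x,u)\ge2(u-x)^2$ everywhere and $\kl(x,u)\le C(u-x)^2$ near $x$. The numerator is $\Theta(n^{-1}e^{-n\kl(x,y)})$, because $\partial_u\kl(x,u)=(u-x)/(u(1-u))$ is at least $4\varepsilon$ on $[y,1)$ and is bounded on $[y,y+\varepsilon/2]$. On the same range of $x$,
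\begin{equation}\label{eq:pert}
\kl(x,\mu_1\pm\delta_t)=(1+O(\delta_t))\,\kl(x,\mu_1).
\end{equation}

Call round $t$ \emph{sharp} if all its scores of arm 1 lie in $(\mu_1-\delta_t,\mu_1+\delta_t)$. By Lemma \ref{lm:best}(ii) and Fact \ref{f:ho}, typically
\begin{equation}\label{eq:one}
N_1(t)\ge t/3\qquad\text{and}\qquad|x_1(t)-\mu_1|\le\delta_t/2.
\end{equation}
The KL-UCB score is within $\sqrt{f(t)/(2n)}$ of the empirical mean, and the Thompson score obeys \eqref{eq:beta}. So round $t$ is typically sharp.

Suppose that KL-UCB pulls arm $a$ in a sharp round in which $a$ is accurate. Then $N_a(t)\kl(x_a(t),\mu_1-\delta_t)\le f(t)$, and \eqref{eq:pert} gives
\begin{equation}\label{eq:klpull}
Y(t)\le1.
\end{equation}

Let $c_0=\frac12\min_{b\ge2}c_b^*$. Let $G_t$ be the event that \eqref{eq:one} holds and that every arm $b\ge2$ is accurate with $N_b(t)\ge c_0\ln t$. It is determined at the start of round $t$. Lemma \ref{lm:supply} and the exponential tails of $\Lambda$ and $L_b(\varepsilon)$ show that $\P(G_t^c)=O(t^{-\kappa})$. Since these variables are finite, they also show that almost surely $G_t$ holds for all large $t$.

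Let $p_t$ be the conditional probability under $\P_t$ that Thompson Sampling plays arm $a$ for its first user in round $t$. Then $\sum_{t\le T}\E p_t\le\E N_a^{\TS}(T)$. On $G_t$, the scores of all other arms are below $\mu_1+\delta_t$ with conditional probability at least $1/2$, by \eqref{eq:beta}. If also $S(t)\le2\ln t$, then $N_a(t)=O(\ln t)$. Independence of the scores, \eqref{eq:tail} and \eqref{eq:pert} now give
\begin{equation}\label{eq:p}
p_t\ge\frac{\kappa\,e^{-S(t)}}{\sqrt{\ln t}}=\frac{\kappa\,e^{-Y(t)}}{t(\ln t)^\beta}
\qquad\text{on }G_t\cap\{S(t)\le2\ln t\}.
\end{equation}

\paragraph{Upper bounds in (a).}
Let $Q_t$ be the event that arm $a$ is accurate and $N_a(t)\ge c_0\ln t$. By Lemma \ref{lm:supply} and the preparation, the expected number of pulls of arm $a$ outside $Q_t$, or in rounds that are not sharp, is finite. Hence, with $\theta_a$ denoting a Thompson score,
\[
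\E N_a^{\TS}(T)\le C+W\sum_{t\le T}\E\big[\I_{Q_t}\P_t(\theta_a\ge\mu_1-\delta_t)\big].
\]
Let $H_t$ be the part of $Q_t$ on which $N_a(t)\kl(x_a(t),\mu_1+\delta_t)<f(t)$. On $Q_t\setminus H_t$, \eqref{eq:tail} and \eqref{eq:pert} bound the conditional probability by
\[
C(\ln t)^{-1/2}e^{-f(t)}=\frac{C}{t(\ln t)^\beta}.
\]
On $H_t$, it is at most $Ct^{-\kappa}$, by \eqref{eq:tail} and $N_a(t)\ge c_0\ln t$. Also, on $H_t$ the KL-UCB score of arm $a$ is at least $\mu_1+\delta_t$. So either the round is not sharp or KL-UCB pulls a suboptimal arm. By Theorem \ref{thm:split}, $\sum_{t\le T}\P(H_t)=O(\ln T)$. Summing over dyadic blocks gives $\sum_tt^{-\kappa}\P(H_t)<\infty$. Altogether,
\[
\E N_a^{\TS}(T)\le C+C\sum_{t=3}^T\frac1{t(\ln t)^\beta},
\]
which gives the three upper bounds.

\paragraph{Lower bound in (a).}
Let $0<\beta<1$. There is an almost surely finite time $\tau$ from which on every round is sharp and $G_t$ holds. We take $\tau$ above all the deterministic thresholds used here. In particular, $f(t+1)-f(t)\ge1/(2t)$ for $t\ge\tau$.

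One round adds at most $W$ samples and moves $x_a$ by at most $W/N_a(t)$. The function $\kl(\cdot,\mu_1)$ is bounded and Lipschitz on $[\mu_a-\varepsilon,\mu_a+\varepsilon]$. So $|S(t+1)-S(t)|\le B$ for $t\ge\tau$, where $B$ is a deterministic constant. Put $Z(t)=(Y(t)-B-1)_+$. For $t\ge\tau$,
\[
Z(t+1)-Z(t)\le-\frac{\I_{Z(t)\ge1}}{2t}+(B+1)\,\I_{\text{Thompson Sampling pulls $a$ in round $t$}}.
\]
To check this, consider three cases. If KL-UCB pulls $a$, then $Z(t)=Z(t+1)=0$ by \eqref{eq:klpull}. If only Thompson Sampling pulls $a$, then $Z$ rises by at most $B$. If neither does, then $Y$ falls by at least $1/(2t)$.

Summing over $t$ gives
\[
\sum_{t=\tau}^T\frac{\I_{Z(t)\ge1}}{2t}\le Z(\tau)+(B+1)N_a^{\TS}(T).
\]
By the upper bound just proved, the right side is $o(\ln T)$ in probability. So with probability tending to one,
\[
\sum_{t=\tau}^T\frac{\I_{Z(t)<1}}{t}\ge\frac12\ln T.
\]
In the rounds counted here, $Y(t)<B+2$, and \eqref{eq:p} gives $p_t\ge\kappa/(t(\ln T)^\beta)$. Therefore
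\[
\E N_a^{\TS}(T)\ge\E\sum_{t\le T}p_t\ge\kappa(\ln T)^{1-\beta}.
\]

\paragraph{Part (b).}
Let $\beta<0$, and fix $\lambda\in(0,1)$ with $\lambda|\beta|>\beta'$. We first bound how often $S_n$ can return to a given level. Let
\[
\ell_x(X)=X\ln\frac x{\mu_1}+(1-X)\ln\frac{1-x}{1-\mu_1}.
\]
By convexity in $X$,
\[
\E e^{-\lambda\ell_x(X_{a,1})}\le\mu_a\Big(\frac{\mu_1}x\Big)^\lambda+(1-\mu_a)\Big(\frac{1-\mu_1}{1-x}\Big)^\lambda.
\]
At $x=\mu_a$ the right side is less than $1$, by the strict weighted AM--GM inequality. We may therefore take $\varepsilon$ in the preparation so small that it is at most some $q<1$ whenever $|x-\mu_a|\le\varepsilon$.

For every $n$ and every $x\in(0,1)$,
\[
\sum_{i\le n}\ell_x(X_{a,i})=S_n-n\,\kl(\hat\mu_{a,n},x)\le S_n,
\]
with equality at $x=\hat\mu_{a,n}$. Fix a round $s$ in which $G_s$ holds, and take $x=x_a(s)$. For $n\ge N_a(s)$ we obtain
\[
S_n\ge S(s)+\sum_{N_a(s)<i\le n}\ell_x(X_{a,i}).
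\]
Under $\P_s$, the rewards in this sum are i.i.d.\ with the law of arm $a$. Markov's inequality gives
\begin{equation}\label{eq:dip}
\sum_{n\ge N_a(s)}\P_s\big(S_n\le f(s)+3\big)\le\frac{e^{\lambda(3-Y(s))}}{1-q}\qquad\text{on }G_s.
\end{equation}

Let $U_k$ count the pulls of arm $a$ by KL-UCB in those rounds of $(2^k,2^{k+1}]$ that are sharp and in which $a$ is accurate. Its remaining pulls of arm $a$ have finite total expectation. Take any round $s\in(2^{k-1},2^k]$. By \eqref{eq:klpull}, a round $t$ contributing to $U_k$ has
\[
S(t)\le f(t)+1\le f(s)+3.
\]
Distinct contributing rounds have distinct values of $N_a(t)$, and each contributes at most $W$ pulls. So \eqref{eq:dip} gives
\[
\E[U_k\I_{G_s}]\le C\,\E\big[e^{-\lambda Y(s)}\I_{G_s}\big].
\]

On $G_s$ we have
\[
e^{-\lambda Y(s)}\le(\ln s)^{-\lambda|\beta|}(1+Csp_s).
\]
If $S(s)>2\ln s$, this holds because $Y(s)\ge\ln s$. Otherwise it follows from \eqref{eq:p} and the inequality $z^\lambda\le1+z$.

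Outside $G_s$ we use Lemma \ref{lm:best}(ii) at time $2^{k+1}$, together with $U_k\le W2^k$. This gives
\[
\E[U_k\I_{G_s^c}]\le Ck\,\P(G_s^c)+C2^{-\kappa k}\le Ck2^{-\kappa k},
\]
which is summable in $k$.

Average these bounds over $s\in(2^{k-1},2^k]$ and sum over all $k$ with $2^k<T$. We get
\[
\E N_a^{\KL}(T)\le C+C\sum_{s=3}^T(\ln s)^{-\lambda|\beta|}\Big(\frac1s+\E p_s\Big).
\]
By Theorem \ref{thm:split}, the partial sums of $1/s+\E p_s$ up to any time $t$ are $O(\ln t)$. Summation by parts and $\lambda|\beta|>\beta'$ give $\E N_a^{\KL}(T)=O\big(1+(\ln T)^{1-\beta'}\big)$. \qed

\end{document}
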